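# The Limits of Hyperbolic and Piecewise-Linear Representations of Maximum Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein and Rubinstein represented maximum classes by arrangements of hyperbolic and of piecewise-linear (PL) hyperplanes, and suggested that the two representations might be equivalent. We show that they are polynomially far apart. There are maximum classes of VC dimension 2 in the $n$-cube such that every hyperbolic class containing them, in hyperbolic space of any dimension, has VC dimension $\Omega(n^{1/3})$. The bound is tight for these classes. It holds although the classes are represented exactly when the ball of the Klein model is replaced by a polytope. The proof approximates any hyperbolic arrangement of VC dimension $D$ by a Euclidean arrangement of dimension $O(D)$. We also extend Forster's spectral bound to hyperbolic arrangements, with VC dimension in place of ambient dimension, which gives explicit examples. Finally, every $d$-maximum class in the $n$-cube, $1\le d<n$, has a PL arrangement in dimension $\min\{2d,n-1\}$, and this is optimal for all $n$ and $d$.

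## 1. Introduction

A concept class is *maximum* if it is as large as Sauer's Lemma allows. The cells of a generic hyperplane arrangement in $\mathbb R^d$ form the standard example. Rubinstein and Rubinstein (2009) obtained many more by keeping only the cells that meet a ball, that is, by working in hyperbolic space. There the ambient dimension can be far larger than the VC dimension. They also represented every maximum class in $\{0,1\}^n$ by PL hyperplanes in an $n$-ball. They asked whether every maximum class is hyperbolic, how ambient dimension is related to VC dimension, and whether dimension $2d$ suffices for either kind of arrangement.

Exact representation is known to fail. Lawrence (1983) found a lopsided class that is not cut from any convex set. Chalopin et al. (2022), building on Hall (2004), found a 3-maximum class without corners, which therefore cannot be peeled by sweeping a hyperbolic arrangement. Their example also refutes the general peeling theorem claimed by Rubinstein and Rubinstein, which we do not use.

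Compression schemes pass to subclasses, however, so it would be enough to *embed* a class in a hyperbolic class of comparable VC dimension. For Euclidean embeddings, Alon et al. (2016) showed that 2-maximum classes can require dimension $\Omega(\sqrt n/\log n)$. Their tools, parameter counting and the spectral bound of Forster (2002), bound the ambient dimension, which a hyperbolic embedding leaves free. The obstruction of Chase et al. (2024) concerns embeddings in arbitrary extremal classes, and so says nothing about a class that is already maximum.

We prove a polynomial lower bound for hyperbolic embeddings, already at VC dimension 2 (Theorem 8). The main step is a dimension reduction whose target dimension is linear in the VC dimension and independent of the number of hyperplanes (Theorem 7). Random projection is known to reduce dimension for classes with a margin (Arriaga and Vempala, 1999; Ben-David et al., 2002). A hyperbolic class need have no margin. We show that near each point it has one modulo a small subspace, and that a single projection serves a whole geodesic.

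The same local structure gives a hyperbolic form of Forster's bound (Theorem 9). It follows that the lines of a finite projective plane require VC dimension $\Omega(n^{1/4})$.

Finally, we answer the PL half of the question about dimension $2d$ affirmatively, with a matching lower bound (Theorem 13). In particular, our examples of VC dimension 2 have PL arrangements in the 4-ball.

## 2. Background

### 2.1 Concept Classes

We identify $\{0,1\}^n$ with the subsets of $[n]$, and call the coordinates *colors*. Sauer's Lemma bounds the size of a class of VC dimension $d$ by $\sum_{i\le d}\binom ni$. The class is *$d$-maximum* if equality holds.

The *cubical complex* of $C$ is the union of the faces of the solid $n$-cube whose vertices all lie in $C$. For $I\subseteq[n]$, the *reduction* $C^I$ consists of the sets $c\subseteq[n]\setminus I$ such that $c\cup I'\in C$ for all $I'\subseteq I$. If $C$ is $d$-maximum and $|I|\le d$, then $C^I$ is $(d-|I|)$-maximum (see Gärtner and Welzl, 1994). The complex of a maximum class is collapsible (Chalopin et al., 2022).

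### 2.2 Hyperbolic Arrangements

Give $\mathbb R^{k+1}$, $k\ge1$, the form $\langle x,y\rangle=-x_0y_0+x_1y_1+\dots+x_ky_k$, and let
$$\mathcal K=\{x:\langle x,x\rangle<0,\ x_0>0\}.$$
The section $x_0=1$ of this cone is the open unit ball, the Klein model of $\mathbb H^k$.

**Definition 1.** A *hyperbolic arrangement* is a list of nonzero linear forms $f_1,\dots,f_n$ on $\mathbb R^{k+1}$. Its *hyperbolic class* consists of the sets $\{i:f_i(x)>0\}$, over the points $x\in\mathcal K$ at which no form vanishes. We write $\operatorname{hyp}(C)$ for the least VC dimension of a hyperbolic class containing $C$, with $k$ unrestricted.

No general position is assumed, so our lower bounds cover the simple and the generic arrangements of Rubinstein and Rubinstein. We use VC dimension through one observation: linearly independent forms with a common zero in $\mathcal K$ are shattered.

**Example 2.** For $h\le n$, the hyperplanes $z_i=(h+\frac12)^{-1/2}$ cut the unit ball of $\mathbb R^n$ into the class of all sets of size at most $h$. Hence $\operatorname{hyp}(C)\le\max_{c\in C}|c|$.

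### 2.3 Sampling Low-Rank Matrices

The following argument is that of Srebro et al. (2004).

**Lemma 3.** *There is an absolute constant $\kappa_1$ with the following property. Draw $L$ independent uniform positions in an $n\times n$ array. With probability at least $4/5$, for every real matrix of rank at most $r$, the fraction of draws at positive entries is within $\kappa_1\sqrt{nr/L}$ of the fraction of all entries that are positive.*

**Proof.** The entries are quadratic polynomials in $v=2nr$ variables. By Warren (1968), $p\ge v$ such polynomials have at most $(8ep/v)^v$ sign patterns without zeros. If $p\ge v$ positions are shattered, subtracting a small positive constant removes zeros from the finitely many witnesses. Thus $2^p\le(8ep/v)^v$, and $p<8v$.

For a family of sets of VC dimension $p$, the expected largest deviation of empirical from true measure is $O(\sqrt{p/L})$ (Vershynin, 2018, Section 8.3). Markov's inequality completes the proof. ∎

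## 3. Preliminaries

### 3.1 Constructing Maximum Classes in Polytopes

Alon et al. (2016) completed the lines of a projective plane to a 2-maximum class by adding intervals. We use a variant that comes with a convex representation.

**Lemma 4.** *Let $2\le d\le n$, and let $\mathcal B$ be a family of subsets of $[n]$, called blocks, any two of which share fewer than $d$ elements. There is a $d$-maximum class $C\supseteq\mathcal B$ in which every concept has size at most $d$ or lies in a block. Moreover, $C$ is exactly the class of cells cut from a convex polytope by $n$ affine hyperplanes.*

**Proof.** Discard the blocks of size less than $d$, and add as a block each $d$-set that lies in no block. Now every $d$-set lies in exactly one block.

Let $P\subset\mathbb R^n$ be the convex hull of the indicator vectors of the blocks and of all sets of size less than $d$. Call these sets *generators*. The polytope $P$ is full-dimensional. For $z\in P$ write $y_i=1-z_i$. Let $C$ consist of the sets $\{i:y_i<4^{-i}\}$, over the points of $P$ on none of the hyperplanes $y_i=4^{-i}$. Every generator belongs to $C$.

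Let $S$ be a $(d+1)$-set with least element $i$.

- If $S$ lies in no block, then $\sum_{l\in S}y_l\ge1$ at every generator, and hence on $P$. So no concept contains $S$.
- If $S$ lies in a block, then that block is the only generator containing $S\setminus\{i\}$. Hence $y_i\le\sum_{l\in S\setminus\{i\}}y_l$ on $P$. Since $\sum_{l>i}4^{-l}<4^{-i}$, every concept containing $S\setminus\{i\}$ contains $i$.

Thus $\operatorname{VC}(C)\le d$.

Now let $S$ be a $d$-set with least element $i$, lying in the block $B$. With $\theta=4^{-i}/2$, the point $(1-\theta)\mathbf 1_B+\theta\mathbf 1_{S\setminus\{i\}}$ gives the concept $S\cup(B\cap[i])$. Its $d$ largest elements form $S$, so these $\binom nd$ concepts are distinct. Together with the sets of size less than $d$ they attain Sauer's bound. Therefore $C$ is $d$-maximum and has no other concepts. ∎

### 3.2 Local Structure of Hyperbolic Arrangements

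From here to the end of Section 5, $D$ denotes the VC dimension of the hyperbolic class under discussion, and
$$\tau=\sqrt{2D+2}.$$
The next lemma uses the classical device of choosing a subset of maximal volume.

**Lemma 5.** *Let $W$ be a subspace of $\mathbb R^{k+1}$ with a Euclidean inner product, and let $g_i\in W$ represent the restriction of $f_i$ to $W$. Suppose $R>0$ and $z+w\in\mathcal K$ for all $w\in W$ with $|w|<R$. Let $s_i\ge|f_i(z)|$ be positive numbers. Then there is a subspace $U\subseteq W$ with $\dim U\le2D$ and*
$$\operatorname{dist}(g_i,U)\le \tau s_i/R\qquad\text{for all } i.$$

**Proof.** Put $u_i=Rg_i/s_i$ and $t_i=-f_i(z)/s_i\in[-1,1]$. Then $f_i(z+Rw)=0$ exactly when $u_i\cdot w=t_i$.

Let $\operatorname{vol}(S)$ be the $|S|$-dimensional volume of the parallelepiped spanned by $(u_i)_{i\in S}$, with $\operatorname{vol}(\emptyset)=1$. Choose $S$ to maximize $\operatorname{vol}(S)/\tau^{|S|}$. Its vectors are independent. Let $U$ be their span. Comparing $S$ with $S\cup\{i\}$ gives $\operatorname{dist}(u_i,U)\le\tau$, which is the required inequality.

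Comparing $S$ with $S\setminus\{i\}$ shows that each vector of $S$ has distance at least $\tau$ from the span of the others. So the dual basis $(u_i^*)_{i\in S}$ of $U$ satisfies $|u_i^*|\le1/\tau$.

Suppose that $S$ has a subset $S'$ of size $2D+1$. For independent uniform signs $\sigma_i$, the vector $w=\sum_{i\in S'}\sigma_it_iu_i^*$ satisfies
$$\mathbb E|w|^2\le(2D+1)/\tau^2<1.$$
Fix signs with $|w|<1$. After negating all of them if necessary, at least $D+1$ are positive. The corresponding forms are independent and vanish at $z+Rw\in\mathcal K$, so they are shattered. This contradiction gives $|S|\le2D$. ∎

## 4. Euclidean Approximation of Hyperbolic Arrangements

Fix concepts $c_1,\dots,c_N$ of a hyperbolic class, with repetitions allowed. We first represent them by points of the ideal boundary.

Cells are open, so we can choose pairwise non-proportional points of $\mathcal K$ representing the $c_j$. Add a coordinate $x_{k+1}$ that the forms ignore. This does not change the class. Replace each chosen point $x$ by $(x,\sqrt{-\langle x,x\rangle})$. We obtain null vectors $\xi_1,\dots,\xi_N$ with
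$$f_i(\xi_j)\ne0,\qquad c_j=\{i:f_i(\xi_j)>0\}.$$
The numbers $[j,j']=-\langle\xi_j,\xi_{j'}\rangle$ are positive for $j\ne j'$ and zero for $j=j'$.

For distinct $a,b\in[N]$, define
$$\lambda_j=\frac{[j,b]}{[a,b]},\qquad \mu_j=\frac{[j,a]}{[a,b]},\qquad s^{ab}_{ij}=\lambda_j|f_i(\xi_a)|+\mu_j|f_i(\xi_b)|.$$
The matrix $s^{ab}$ has positive entries and rank at most 2. It measures how accurately the arrangement can be reconstructed from the geodesic joining $\xi_a$ to $\xi_b$.

**Lemma 6.** *For distinct $a,b$ and any integer $T\ge1$, there is a random $n\times N$ matrix $Y^{ab}$ of rank at most $(T+1)(2D+2)+2$ such that*
$$\mathbb E\big(Y^{ab}_{ij}-f_i(\xi_j)\big)^2\le(s^{ab}_{ij})^2/T\qquad\text{for all } i,j.$$

**Proof.** Let $W$ be the orthogonal complement of $\xi_a,\xi_b$ for $\langle\cdot,\cdot\rangle$. The form is positive definite on $W$. Let $g_i\in W$ represent $f_i$ there. Put $m=(T+1)(2D+2)$, and let $A:W\to\mathbb R^m$ have independent standard Gaussian entries in an orthonormal basis.

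Write $\xi_j=z_j+w_j$, where $z_j=\lambda_j\xi_a+\mu_j\xi_b$ and $w_j\in W$. We will choose vectors $\beta_j\in\mathbb R^m$ and set
$$Y^{ab}_{ij}=f_i(z_j)+Ag_i\cdot\beta_j.$$
This matrix has rank at most $m+2$. For $j\in\{a,b\}$ we have $w_j=0$, and $\beta_j=0$ gives no error.

Fix any other $j$. Then $z_j\in\mathcal K$, and $|w_j|^2=-\langle z_j,z_j\rangle>0$ because $\xi_j$ is null. So Lemma 5 applies at $z_j$, with $R=|w_j|$ and $s_i=s^{ab}_{ij}$. Enlarge the resulting subspace $U$ to contain $w_j$. Its dimension $r$ is at most $2D+1$.

Choose an orthonormal basis $u_1,\dots,u_r$ of $U$ with $u_1=w_j/R$. Let $p$ be the component of $Au_1$ orthogonal to $Au_2,\dots,Au_r$, and put $\beta_j=Rp/|p|^2$. Then
$$Au\cdot\beta_j=u\cdot w_j\qquad\text{for every }u\in U.$$
The variable $|p|^2$ is chi-squared with $m-r+1$ degrees of freedom. Hence
$$\mathbb E|\beta_j|^2=\frac{R^2}{m-r-1}\le\frac{R^2}{T\tau^2}.$$

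Let $g_i'$ be the component of $g_i$ orthogonal to $U$. Since $g_i'\cdot w_j=0$, the error $Y^{ab}_{ij}-f_i(\xi_j)$ equals $Ag_i'\cdot\beta_j$. The vector $\beta_j$ depends only on the restriction of $A$ to $U$, so it is independent of $Ag_i'$. The mean square error is therefore
$$|g_i'|^2\,\mathbb E|\beta_j|^2\le\frac{\tau^2s_i^2}{R^2}\cdot\frac{R^2}{T\tau^2}=\frac{s_i^2}{T}.\qquad∎$$

A bounded number of geodesics now suffices for most entries. In the next theorem the lost elements are measured against the sizes of the concepts, so the statement remains useful for sparse classes.

**Theorem 7.** *There is an absolute constant $\kappa_2$ with the following property. Let $c_1,\dots,c_N$ belong to a hyperbolic class of VC dimension $D$, and let $0<\varepsilon<1$. Then there is a real $n\times N$ matrix $M$ of rank at most $\kappa_2(D+1)/\varepsilon^3$ such that the sets $c_j'=\{i:M_{ij}>0\}$ satisfy*
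$$\sum_j|c_j\setminus c_j'|\le\varepsilon\sum_j|c_j|,\qquad \sum_j|c_j'\setminus c_j|\le\varepsilon nN.$$

Factoring $M$ and shifting the thresholds slightly exhibits the $c_j'$ as cells of a Euclidean arrangement of dimension $\operatorname{rank}M$.

**Proof.** Put $t=\lceil12/\varepsilon\rceil$ and $T=\lceil96/\varepsilon\rceil$. If $N\le t$, take $M_{ij}=f_i(\xi_j)$. Otherwise, for each color $i$, give the pairs from $[N]$ the weights
$$\phi_i(j,j')=\frac{[j,j']}{|f_i(\xi_j)f_i(\xi_{j'})|},$$
breaking ties by a fixed order. The definitions give
$$\frac{s^{ab}_{ij}}{|f_i(\xi_j)|}=\frac{\phi_i(j,a)+\phi_i(j,b)}{\phi_i(a,b)}.\tag{1}$$

Choose a uniformly random $t$-set $J\subseteq[N]$. For each pair in $J$, draw a matrix from Lemma 6. For each $i$, let $\{a,b\}$ be the $\phi_i$-heaviest pair in $J$, and define row $i$ by
$$M_{ij}=Y^{ab}_{ij}+s^{ab}_{ij}/4.$$
The rows fall into at most $\binom t2$ groups according to their pair. Thus
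$$\operatorname{rank}M\le\binom t2\big((T+1)(2D+2)+4\big),$$
which is of the required order.

Call the entry $(i,j)$ *accurate* if $|Y^{ab}_{ij}-f_i(\xi_j)|<s^{ab}_{ij}/4$. Conditionally on $J$, each entry is inaccurate with probability at most $16/T\le\varepsilon/6$.

Call $(i,j)$ *covered* if the $\phi_i$-heaviest pair in $J\cup\{j\}$ lies in $J$. Entries with $j\in J$ are covered. If $j$ is uniform outside $J$, then given the set $J\cup\{j\}$, it is equally likely to be any of its $t+1$ members. So the expected fraction of uncovered entries is at most $2/(t+1)\le\varepsilon/6$. By (1), a covered entry has $s^{ab}_{ij}\le2|f_i(\xi_j)|$.

If $i\in c_j$ and $(i,j)$ is accurate, then $M_{ij}>0$, whether or not the entry is covered. If $i\notin c_j$ and $(i,j)$ is both accurate and covered, then
$$M_{ij}<f_i(\xi_j)+s^{ab}_{ij}/2\le0.$$
The two sums in the theorem therefore have expectations at most $\frac\varepsilon6\sum_j|c_j|$ and $\frac\varepsilon3nN$. By Markov's inequality, both required bounds hold with probability at least $1/2$. ∎

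## 5. Lower Bounds for Hyperbolic Embeddings

### 5.1 Random Maximum Classes

We can now prove the main result.

**Theorem 8.** *There is an absolute constant $\gamma>0$ such that, for every $d\ge2$ and all sufficiently large $n$, some $d$-maximum class $C\subseteq\{0,1\}^n$ satisfies*
$$\gamma\, n^{\frac{d-1}{2d-1}}\le\operatorname{hyp}(C)\le n^{\frac{d-1}{2d-1}}.$$
*The class $C$ is cut from a convex polytope by $n$ affine hyperplanes. For $d=2$ we obtain $\operatorname{hyp}(C)=\Theta(n^{1/3})$.*

**Proof.** Put $\ell=n^{(d-1)/(2d-1)}$, $L=\lfloor n\ell/4\rfloor$ and $r=\lfloor\ell/(500\kappa_1^2)\rfloor$. Draw $L$ independent uniform positions in an $n\times n$ array. Discard a draw if it coincides with another draw, or if it lies in a $d\times2$ subarray all of whose positions were drawn.

A position lies in at most $n^d$ such subarrays. For large $n$, a given draw is therefore discarded with probability at most
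$$\frac L{n^2}+n^d\Big(\frac L{n^2}\Big)^{2d-1}\le\frac{\ell}{4n}+4^{-(2d-1)}\le\frac1{50}.$$
Consider the following three events.

1. At most $L/10$ draws are discarded. This has probability at least $4/5$ by Markov's inequality.
2. Every column receives at most $\ell$ draws. Each column has mean at most $\ell/4$, so this has probability $1-o(1)$ by the Chernoff bound.
3. For all matrices of rank at most $r$, the two fractions in Lemma 3 differ by at most $1/10$. Since $L\ge n\ell/5$, this has probability at least $4/5$.

Fix an outcome in which all three occur. Let $B_j$ be the set of rows of the retained draws in column $j$. Any two of these sets share fewer than $d$ elements. Lemma 4 gives a $d$-maximum class $C$ that contains them and is cut from a polytope. Its concepts have size at most $\ell$, so Example 2 gives the upper bound.

Suppose that $C$ lies in a hyperbolic class of VC dimension $D$. Apply Theorem 7 to $B_1,\dots,B_n$ with $\varepsilon=1/10$. The resulting matrix is positive at no fewer than $0.9\cdot0.9L=0.81L$ draws. But the fraction of all its entries that are positive is at most $L/n^2+0.1<0.2$. By event 3, its rank exceeds $r$. Hence $1000\kappa_2(D+1)>r$, which gives the lower bound. ∎

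### 5.2 A Spectral Bound and Explicit Classes

Forster (2002) bounded the dimension of a Euclidean arrangement by normalizing its vectors and comparing a quadratic average with a spectral norm. We follow that outline. His isotropic position would bring in the ambient dimension, so we balance the forms against the points instead. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 9.** *Let $c_1,\dots,c_N$ belong to a hyperbolic class of VC dimension $D$. Let $M$ be a real $n\times N$ matrix with $M_{ij}\ge1$ for $i\in c_j$ and $M_{ij}\le-1$ otherwise. Then*
$$16(D+1)\ge\sqrt{nN}/\|M\|.$$

**Proof.** Choose $p_j\in\mathcal K$ in the cell of $c_j$. For a Euclidean inner product on $\mathbb R^{k+1}$, put
$$\Phi=\frac1n\sum_i\log|f_i|^2+\frac1N\sum_j\log|p_j|^2,$$
where $|f_i|$ is the dual norm. Since $|f_i||p_j|\ge|f_i(p_j)|>0$, the function $\Phi$ is bounded below over all inner products.

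Given an inner product, identify forms with vectors. Let $\hat f_i,\hat p_j$ be the corresponding unit vectors, and set
$$\Sigma=\frac1n\sum_i\hat f_i\hat f_i^{\top},\qquad\Sigma'=\frac1N\sum_j\hat p_j\hat p_j^{\top}.$$
Deform the inner product to $x^\top e^{tH}y$, with $H$ symmetric and $\|H\|_F=1$. The derivative of $\Phi$ at $t=0$ is $\operatorname{tr}H(\Sigma'-\Sigma)$. The second derivative of each logarithm is the variance of a distribution on the eigenvalues of $H$, so $\Phi''\le2$ for all $t$. Thus $\Phi$ can be lowered by at least $\|\Sigma'-\Sigma\|_F^2/4$. Along a minimizing sequence of inner products, therefore, $\Sigma'-\Sigma\to0$. All $o(1)$ terms below refer to this sequence.

Diagonalizing $\langle\cdot,\cdot\rangle$ gives an orthonormal basis $e_0,\dots,e_k$ and numbers $\rho_l>0$ such that
$$\mathcal K=\Big\{x:x_0>0,\ \sum_{l\ge1}x_l^2/\rho_l^2<x_0^2\Big\}.$$
Let $W$ be the span of the $e_l$ with $l\ge1$ and $\rho_l^2\ge\tau$. Write $P_W$ for the orthogonal projection onto $W$. Every $x\in\mathcal K$ satisfies $|x-P_Wx|^2\le(1+\tau)x_0^2$. Averaging over the $\hat p_j$ and using $\Sigma'-\Sigma\to0$ gives
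$$1-\operatorname{tr}P_W\Sigma\le(1+\tau)\Sigma_{00}+o(1).$$

Apply Lemma 5 with $z=e_0$, $R=\sqrt\tau$, and $s_i$ exceeding $|\hat f_i\cdot e_0|$ by $o(1)$. Squaring its conclusion and averaging over $i$ gives a subspace $U\subseteq W$ of dimension at most $2D$ with
$$\operatorname{tr}P_W\Sigma-\operatorname{tr}P_U\Sigma\le\tau\Sigma_{00}+o(1).$$
Add the last two inequalities and apply Cauchy–Schwarz:
$$1-o(1)\le\operatorname{tr}\big(P_U+(1+2\tau)e_0e_0^\top\big)\Sigma\le\sqrt{2D+(1+2\tau)^2}\;\|\Sigma\|_F.$$
We have $2D+(1+2\tau)^2=5\tau^2+4\tau-1\le8\tau^2=16(D+1)$. Consequently
$$\frac1{16(D+1)}-o(1)\le\operatorname{tr}\Sigma\Sigma'=\frac1{nN}\sum_{i,j}(\hat f_i\cdot\hat p_j)^2\le\frac1{nN}\sum_{i,j}M_{ij}\,\hat f_i\cdot\hat p_j\le\frac{\|M\|}{\sqrt{nN}}.$$
The middle inequality holds because $\hat f_i\cdot\hat p_j$ has the sign of $M_{ij}$ and absolute value at most 1. Passing to the limit proves the theorem. ∎

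**Corollary 10.** *If $C$ contains the lines of a projective plane on $n$ points, then $\operatorname{hyp}(C)\ge n^{1/4}/16-1$. This applies to the 2-maximum class that Lemma 4 builds from the plane, and to every interval class of Alon et al. (2016).*

**Proof.** We use the same spectral calculation as in the Euclidean case (Alon et al., 2016). Let $q$ be the order of the plane, $A$ its incidence matrix and $E$ the all-ones matrix. Then $n=q^2+q+1$ and $AA^\top=qI+E$. The matrix $M=\frac n{q+1}A-E$ satisfies the hypothesis of Theorem 9 and has norm $n\sqrt q/(q+1)$. Hence $16(D+1)\ge(q+1)/\sqrt q\ge n^{1/4}$. ∎

By Lemma 4, neither Theorem 7 nor Theorem 9 extends from the ball to arbitrary convex bodies.

## 6. Piecewise-Linear Arrangements

**Definition 11.** A *PL arrangement* in a PL $k$-ball $B$ is a family of $n$ properly embedded $(k-1)$-balls, called hyperplanes, each with a positive and a negative side. Every nonempty intersection of $j$ hyperplanes must be a $(k-j)$-ball. The hyperplanes must also be *transverse*: near a point on exactly $j$ of them, $B$ is the product of a manifold with $\mathbb R^j$, and the coordinates of $\mathbb R^j$ define those hyperplanes and their sides. The arrangement is a *simple $d$-arrangement* if every $d$ hyperplanes meet and no $d+1$ do.

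**Lemma 12.** *In a PL arrangement, every nonempty intersection of open sides is contractible.*

**Proof.** First consider nonempty intersections of hyperplanes and closed sides, by induction on the number of sides. With no sides, the set is a ball.

Let $X$ be such a set, already known to be contractible, and let a further hyperplane divide it into closed parts $X^+,X^-$ with intersection $X^0$. If $X^0$ is empty, each part is empty or equal to $X$. Otherwise $X^0$ is a contractible compact polyhedron by induction, so $X^-$ retracts onto it. Then $X^+$ is a retract of $X$ and is contractible. The same holds for $X^-$.

By transversality, a nonempty intersection of closed sides of distinct hyperplanes is a manifold with boundary. Passing to open sides deletes part of its boundary, which preserves the homotopy type. ∎

In particular, the cells of an arrangement correspond bijectively to their sign vectors.

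We use two facts about a closed PL manifold (Rourke and Sanderson, 1982, Chapter 3). If $g\ge0$ is a PL function, then $g^{-1}[0,\delta]$ is a regular neighborhood of $g^{-1}(0)$ for small $\delta>0$. A regular neighborhood of a collapsible polyhedron is a ball.

Rubinstein and Rubinstein thickened a maximum class inside $\mathbb R^n$. We thicken it inside a smaller manifold, obtained from the reflection construction (Davis, 1983). The lower bound extends their example for $(d,n)=(2,5)$. It combines the van Kampen–Flores argument (see Matoušek, 2003) with a skeleton-by-skeleton extension as in Chase et al. (2024).

**Theorem 13.** *Let $1\le d<n$ and $k=\min\{2d,n-1\}$. Every $d$-maximum class in $\{0,1\}^n$ is the class of a simple PL $d$-arrangement in a $k$-ball. No PL arrangement in a ball of smaller dimension has a class containing all sets of size at most $d$.*

**Proof.** Choose a simplicial $k$-polytope on the vertex set $[n]$ in which every $d$ vertices span a proper face. Take a cyclic polytope if $k=2d$, and a simplex otherwise. Let $\Delta$ be its boundary complex.

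Let $Z$ be the union of all faces of $[-1,1]^n$ whose color sets belong to $\Delta$. For $I\subseteq[n]$, put
$$Z_I=Z\cap\{z_i=0\text{ for }i\in I\}.$$
If $I\in\Delta$, every vertex link of $Z_I$ is the link of $I$ in $\Delta$. So $Z_I$ is a closed PL manifold of dimension $k-|I|$.

Realize the complex $Q$ of a $d$-maximum class $C$ in $[-1,1]^n$. It lies in $Z$. Let $g$ be the $\ell_\infty$ distance to $Q$, and put
$$B=\{z\in Z:g(z)\le\delta\}$$
for sufficiently small $\delta<1/2$.

If $|I|\le d$, then $Q\cap Z_I$ is the complex of $C^I$ and is collapsible. Its regular neighborhood $B\cap Z_I$ is therefore a $(k-|I|)$-ball. Taking $I=\emptyset$ shows that $B$ is a $k$-ball.

If $|z_i|<1/2$, every cube of $Q$ within distance $\delta$ of $z$ has color $i$. Hence $B\cap Z_I$ is empty for $|I|>d$. For the same reason,
$$B\cap\{|z_i|<\tfrac12\text{ for }i\in I\}=(B\cap Z_I)\times(-\tfrac12,\tfrac12)^I.$$
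So the sets $B\cap\{z_i=0\}$ are proper and transverse, and form a simple $d$-arrangement.

Every concept of $C$ occurs at a vertex of $Q$. Conversely, if $z\in B$ has no zero coordinate, its sign vector is a vertex of any cube of $Q$ within distance $\delta$ of it. The class of the arrangement is thus exactly $C$.

For the lower bound, suppose that a PL arrangement in a ball $B'\subset\mathbb R^{k'}$ has a class containing all sets of size at most $d$. The complex of those sets is
$$Q'=\{u\in[0,1]^n:|\operatorname{supp}u|\le d\}.$$
Assign to each cube of $Q'$ the intersection of the open sides prescribed by its constant coordinates. This region is nonempty, is contractible by Lemma 12, and contains the regions assigned to the faces of the cube. Extending over successive skeleta gives a continuous map $\psi:Q'\to B'$ that sends each cube into its region.

Put $p=k+1$, so that $p\le n$ and $\lfloor p/2\rfloor\le d$. Let $y$ range over the unit sphere $S^{k-1}$ of the hyperplane $\sum y_i=0$ in $\mathbb R^p$. Subtract the median from every coordinate, using the average of the two middle values when $p$ is even. Rescale to maximum norm 1 and pad with zeros. This defines a continuous odd function $u(y)\in\mathbb R^n$ whose positive and negative parts $u^+,u^-$ lie in $Q'$.

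Some coordinate equals 1 in one part and 0 in the other. Hence $\psi(u^+)$ and $\psi(u^-)$ lie on opposite sides of a hyperplane. The map $y\mapsto\psi(u^+)-\psi(u^-)$ is therefore a continuous odd map $S^{k-1}\to\mathbb R^{k'}$ without zeros. The Borsuk–Ulam theorem gives $k'\ge k$. ∎

## 7. Conclusions and Open Problems

Theorem 13 determines exactly how far the dimension in the PL representation theorem can be lowered. Theorem 8 shows that passing from PL to hyperbolic arrangements can cost a polynomial increase in VC dimension, even when extra cells and any ambient dimension are allowed. That bound is tight for the classes constructed, but we have not shown that they are the worst.

**Question 14.** Is there a 2-maximum class with $\operatorname{hyp}(C)\ge n^{1/2-o(1)}$, matching the known lower bound for Euclidean embeddings?

**Question 15.** If every projection of a maximum class onto at most $k+2$ colors has a PL arrangement in the $k$-ball, does the class itself have one?
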